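# Polynomial Weyl Duality for Integral Monoids of Fixed Corank

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every finitely generated integral monoid is the integral solution set of a finite system of Chvátal restrictions. The size of such a system is studied here when the corank $d$, the number of generators minus their rank, is fixed. It is proved that polynomially many restrictions suffice, each with a number of roundings bounded in terms of $d$, and that they can be found in polynomial time. The same holds in fixed dimension for the monoid generated by the integral points of a rational polytope. When minima may be taken and subexpressions reused, $O((m\log\Delta)^{d-1})$ roundings suffice in all, for $d\ge2$, $m$ generators and subdeterminants at most $\Delta$. This order is best possible once $m\ge 4d$ and $\Delta$ exceeds a fixed power of $m$. The upper bounds come from a single small set of cutting plane normals that proves integer infeasibility, for every integral right-hand side, in a bounded number of rounds.

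## 1. Introduction

Weyl's theorem converts generators for a convex cone into linear constraints, and the cost of the conversion is well understood. Call $d=m-\operatorname{rank}A$ the *corank* of a matrix $A\in\mathbb Z^{m\times n}$. For fixed $d$, the cone generated by the rows of $A$ has $O(m^{d+1})$ facets, and these can be listed in polynomial time.

We seek the corresponding statement for the integral monoid $S=\{yA: y\in\mathbb Z^m_+\}$. Blair and Jeroslow [1982] proved that
$$S=\{x\in\mathbb Z^n: f_1(x)\ge0,\dots,f_p(x)\ge0\}$$
for suitable *Chvátal functions* $f_j$, i.e., functions built from rational linear functions by nonnegative rational combinations and rounding down. Ryan and Trotter [1988] proved the converse, that such *Chvátal restrictions* always define a finitely generated monoid. They also showed that restrictions of the forms $g\ge0$ and $\lfloor g\rfloor-g\ge0$, with $g$ linear, suffice exactly when $S$ is the intersection of its cone $\mathcal K(S)$ and its $\mathbb Z$-module $\mathcal M(S)$.

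For general $S$ the restrictions can be constructed by iterating the Chvátal closure (see Schrijver [1986], Chapter 23, and Basu, Martin, Ryan and Wang [2017]). The size bounds available for this process grow at least as a power of the entries of $A$ (Cook, Gerards, Schrijver and Tardos [1986], Eisenbrand and Rothvoss [2025]). They are thus exponential in the input length even for fixed $d$.

We show in Section 4 that for fixed $d$ the conversion takes polynomial time. It produces polynomially many restrictions, each containing a number of roundings that depends on $d$ alone. Some parameter must be fixed, unless P = NP, since membership in $S$ is NP-complete. The result extends to the monoid generated by the integral points of a rational polytope of fixed dimension, and hence to the cutting stock problem with a fixed number of item sizes.

We also determine how much rounding the duality requires. Let $d\ge 2$ be fixed, and let $\Delta\ge2$ bound the absolute values of the subdeterminants of $A$. If minima are allowed and a repeated subexpression is counted once, the worst-case number of roundings is
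$$\Theta\big((m\log\Delta)^{d-1}\big).$$
The upper bound always holds. The lower bound, proved in Section 5, holds for $m\ge4d$ and $\Delta\ge m^{\gamma}$, where $\gamma$ depends only on $d$. It applies in particular to systems of Chvátal restrictions without minima, for which we do not determine the exact exponent.

For a single right-hand side in fixed dimension, Cook, Coullard and Turán [1987] gave cutting plane proofs of infeasibility of bounded length, and Bhardwaj and Narayanan [2026] gave polynomial split proofs of the integer hull. The normals in these proofs depend on the right-hand side. For varying right-hand sides the closest work is that of Kannan [1992] and Eisenbrand and Shmonin [2008]; see also Barvinok and Woods [2003]. For $m$ inequalities in $d$ variables with $\phi$-bit coefficients, Eisenbrand and Shmonin find $O(m^{2d}\phi^{d-1})$ candidate directions of least width. They then partition the right-hand sides into polynomially many regions, each with its own feasibility test. These tests are not superadditive and are valid only on their regions, and the degree of the polynomial is superexponential in $d$. A Chvátal restriction, on the other hand, is valid everywhere, and its validity is checked by evaluating it at the generators.

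Our main tool, obtained in Section 3, is a set of $O((m\phi)^{d-1})$ cutting plane normals that serves all integral right-hand sides at once. The usual induction on hyperplane sections multiplies the number of directions at each level. In Section 2 we prepare a different induction, on full-dimensional caps of one polytope, which avoids this loss.

Throughout, constants, including those in $O$ and $\Omega$, depend only on $d$ unless otherwise stated. Vectors are rows or columns as the context requires, and a set is *lattice-free* if it contains no integral point.

## 2. Caps and cutting planes

**Definition 2.1:** For a nonempty polyhedron $Q\subseteq\mathbb R^d$ and a finite set $C\subseteq\mathbb Z^d$, let
$$C(Q)=\{z\in Q:\ cz\le\lfloor \sup\nolimits_{u\in Q}cu\rfloor\ \ \forall c\in C\},$$
where $\lfloor\infty\rfloor=\infty$. Put $C(\emptyset)=\emptyset$. The result of $t$ such *rounds* is denoted $C^t(Q)$. □

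A round removes no integral point, and its result can only shrink when $Q$ shrinks or $C$ grows. The *width* of $c$ on a nonempty polytope $K$ is $w_K(c)=\max_Kcz-\min_Kcz$. This is a norm in $c$ when $K$ is full-dimensional. We use the flatness theorem in the following form.

**Theorem 2.2** (Khinchine [1948]): There is a constant $\omega\ge1$ such that, for $1\le k\le d$, every nonempty lattice-free polytope $K\subseteq\mathbb R^k$ has $w_K(c)\le\omega$ for some $c\in\mathbb Z^k\setminus\{0\}$. □

In this section $P=\{z: r_iz\le b_i,\ 1\le i\le m\}$ is a full-dimensional polytope in $\mathbb R^d$, with all $r_i\neq0$. The three lemmas below remain true, with the same constants, in dimension less than $d$.

**Definition 2.3:** Let $g\in\mathbb R^d$, let $v$ maximize $gz$ over $P$, and put $\tau(z)=g(v-z)$. For $h>0$, the set $K=\{z\in P:\tau(z)\le h\}$ is a *cap* with *normal* $g$. Thus $P$ is a cap with normal $0$. The cap is *$(k,W)$-flat* if $g$ lies in the span of a set of at least $k$ linearly independent integral vectors, each of width at most $W$ on $K$. □

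Every cap is full-dimensional, and $w_K(g)=h$ if $K\ne P$. For $\theta\ge1$, convexity gives $\{z\in P:\tau(z)\le\theta h\}\subseteq v+\theta(K-v)$. Hence
$$w_{\{z\in P:\,\tau(z)\le\theta h\}}(c)\le\theta\, w_K(c),\qquad |c(z-v)|\le\max\{1,\tau(z)/h\}\,w_K(c)\quad\forall z\in P. \tag{2.1}$$

We first show that, up to a constant factor, the widths of a cap are determined by $d-1$ of the $r_i$ and one vector chosen in advance.

**Lemma 2.4:** Let $r_0\ne0$ and let $K$ be a cap. Then $r_0$ extends to a basis $(r_j:j\in J)$ of $\mathbb R^d$, with $0\in J\subseteq\{0,\dots,m\}$, such that every $c=\sum_{J}u_jr_j$ satisfies
$$w_K(c)\le\sum_{j\in J}|u_j|\,w_K(r_j)\le4d^2\,w_K(c).$$

**Proof:** The first inequality is the triangle inequality. For the second, suppose $c=\sum u_ig_i$ with $u_i\ge0$, where one point $z^*$ maximizes every $g_i$ over $K$. Then $u_ig_i(z^*-z)\le c(z^*-z)$ on $K$, so $u_iw_K(g_i)\le w_K(c)$.

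By linear programming duality over $K$, every $c$ is such a combination of at most $d$ of the vectors $r_1,\dots,r_m,-g$. By duality over $P$, the normal $g$ is such a combination of at most $d$ of the $r_i$, with $z^*=v$. Substituting, we obtain
$$c=\sum_{i=1}^m u_i'r_i\quad\text{with}\quad\sum_i|u_i'|\,w_K(r_i)\le2d\,w_K(c).$$

Put $\hat r_i=r_i/w_K(r_i)$, and among the bases containing $\hat r_0$ choose one, indexed by $J$, of largest absolute determinant. Write $\hat r_i=\sum_J\xi_j\hat r_j$. Cramer's rule gives $|\xi_j|\le1$ for $j\neq0$, and the triangle inequality for $w_K$ then gives $|\xi_0|\le d$. Thus $\sum_J|\xi_j|\le2d$, and the result follows. □

The next lemma supplies the inductive step. It encloses an integral section of a flat cap in a cap with one more flat direction.

**Lemma 2.5:** Let $P$ be lattice-free and let $c_1,\dots,c_k$ be part of a basis of $\mathbb Z^d$. Let $K$ be a cap with normal in their span and with $w_K(c_i)\le W$ for all $i$. Then each $z^*\in K$ for which $c_1z^*,\dots,c_kz^*$ are integers lies in a $(k+1,\,3\omega+3dW)$-flat cap.

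**Proof:** Let $F=\{z\in P: c_iz=c_iz^*,\ 1\le i\le k\}$. Complete the $c_i$ to a basis of $\mathbb Z^d$. In the resulting coordinates $F$ is a nonempty lattice-free polytope in $\mathbb R^{d-k}$. Hence $k<d$, and Theorem 2.2 gives an integral vector $c$ outside the span of $c_1,\dots,c_k$ with $w_F(c)\le\omega$.

By linear programming duality there are $p,q$ in that span such that
$$\min\nolimits_F c+q(z-z^*)\ \le\ cz\ \le\ \max\nolimits_F c+p(z-z^*)\qquad\forall z\in P. \tag{2.2}$$
Let $\psi(z)$ be the right side of (2.2) minus the left side. Then $\psi$ is affine, $\psi\ge0$ on $P$, and $\psi(z^*)\le\omega$. With $\tau$ and $h$ belonging to $K$, put
$$K'=\{z\in P:\ \tau(z)/h+\psi(z)/\omega\le3\}.$$
The defining function is at most $2$ at $z^*$. So $K'$ is a cap containing $z^*$, and its normal lies in the span of $c_1,\dots,c_k$.

On $K'$ we have $\tau\le3h$, so $w_{K'}(c_i)\le3W$ by (2.1). We also have $\psi\le3\omega$, so $w_{K'}(c-q)\le3\omega$ by (2.2). Write $q=\sum q_ic_i$. The integral vector $c-\sum\lfloor q_i\rfloor c_i$ is independent of $c_1,\dots,c_k$ and has width at most $3\omega+3kW$ on $K'$. □

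Once these sections are gone, a bounded number of cuts removes the cap. We use a form of the lexicographic method of Gomory [1958]. For an integer $U\ge1$ and $c_0,\dots,c_k\in\mathbb Z^d$, with $1\le k\le d$, put $D=dU+1$ and define
$$\ell_0=c_0,\qquad \ell_j=D\ell_{j-1}+c_j,\qquad L_U(c_0,\dots,c_k)=\{\ell_0,\dots,\ell_k,\ \ell_0+\dots+\ell_k\}.$$

**Lemma 2.6:** There is an integer $t_0$, depending only on $d$ and $U$, with the following property. Let $Q$ be a polytope and $\beta\in\mathbb R$, and suppose:

i) each of $c_0,\dots,c_k$ has width at most $U$ on $Q^+=\{z\in Q: c_0z\ge\beta-1\}$, or $Q^+=\emptyset$;

ii) there is no $z\in Q$ with $c_0z\ge\beta$ for which $c_0z,\dots,c_kz$ are all integers.

If $C\supseteq L_U(c_0,\dots,c_k)$, then $C^{t_0}(Q)$ contains no point with $c_0z\ge\beta$.

**Proof:** Write $L=L_U(c_0,\dots,c_k)$. For $z,z'\in Q^+$ and $i\le j$, condition i) gives
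$$\big|\ell_j(z-z')-D^{j-i}\ell_i(z-z')\big|\le U\,\frac{D^{j-i}-1}{D-1}<\frac{D^{j-i}}d. \tag{2.3}$$
Let $Q'\subseteq Q$ be a polytope containing a point $z$ with $c_0z\ge\beta$. By (2.3) with $i=0$, each member of $L$ is larger at $z$ than at any $z'\in Q'$ with $c_0z'=\beta-1$. By convexity, all its maximizers over $Q'$ therefore lie in $Q^+$.

We claim that some member of $L$ has a nonintegral maximum over $Q'$. Let $\delta_i=\max_{Q'}\ell_i$ be attained at $z_i$. Since $\ell_k(z_i-z_k)\le0$, (2.3) gives $\delta_i-\ell_iz_k<1/d$ for $i<k$. Hence
$$\sum\delta_i-1<\max\nolimits_{Q'}(\ell_0+\dots+\ell_k)\le\sum\delta_i .$$
If all the maxima were integral, equality would hold on the right, and some $z\in Q'$ would have $\ell_iz=\delta_i$ for every $i$. Then every $c_iz$ would be an integer and $c_0z=\delta_0\ge\beta$, contrary to ii). This proves the claim.

It follows that the integer $\sum_{\ell\in L}\lceil\max\ell\rceil$ decreases in each round, as long as the iterates contain a point with $c_0z\ge\beta$. Meanwhile each maximum is attained in $Q^+$, where the widths of the members of $L$ are bounded in terms of $d$ and $U$. This bounds the number of rounds. □

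## 3. Cutting planes for all right-hand sides

Let $B\in\mathbb Z^{m\times d}$ have rows $r_1,\dots,r_m$ and entries at most $2^\phi$ in absolute value, where $\phi\ge1$. Write $P_b=\{z\in\mathbb R^d: Bz\le b\}$. We first remove the dependence on the size of $b$, using the proximity argument of Cook, Gerards, Schrijver and Tardos [1986].

**Lemma 3.1:** Suppose $b\in\mathbb Z^m$ and $P_b$ is nonempty and lattice-free. Then there are a nonempty set $H$ of indices of nonzero rows and integers $b_i'\ge b_i$, $i\in H$, such that
$$P=\{z:\ r_iz\le b_i'+\tfrac12,\ i\in H\}$$
is lattice-free and each $r_i$, $i\in H$, ranges over an interval of length $2^{O(\phi)}$ on $P$.

**Proof:** Consider the rows in turn. Raise $b_i$ to the largest integer for which the system has no integral solution, and delete the row if there is no largest one. Zero rows are deleted, since $P_b\neq\emptyset$. The resulting $P$ is lattice-free, so $H\neq\emptyset$. For each $i\in H$ there is an integral point $z^i$ with $r_iz^i=b_i'+1$ that satisfies the other inequalities.

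Let $z\in P$. Consider the cone of all $u$ such that, for each $j\in H$, $r_ju\ge0$ if $r_j(z-z^i)\ge0$, and $r_ju\le0$ otherwise. By Cramer's rule and Carathéodory's theorem,
$$z-z^i=\sum_{l=1}^d\lambda_lu_l,$$
where $\lambda_l\ge0$ and the $u_l$ are integral vectors of this cone with entries of absolute value $2^{O(\phi)}$.

If $\lambda_l\ge1$, then $r_j(z^i+u_l)$ lies between $r_jz^i$ and $r_jz$ for each $j\in H$. If in addition $r_iu_l<0$, then $z^i+u_l$ is an integral point of $P$, which is impossible. Therefore $0<r_i(z^i-z)\le\sum_l|r_iu_l|=2^{O(\phi)}$. □

We now construct the normals. Define constants by
$$\eta=2^{d(d-1)/4},\quad \kappa=8d^3,\quad W_1=\omega,\quad U_k=9d\eta\kappa W_k+3,\quad W_{k+1}=3\omega+3dU_k,\quad U=\lceil U_d\rceil .$$
Given a lattice of rank at most $d$ with a rational Gram matrix, the algorithm of Lenstra, Lenstra and Lovász [1982] finds in polynomial time a *reduced* basis $(c_i)$, for which $\prod\|c_i\|$ is at most $\eta$ times the determinant. By Hadamard's inequality, such a basis satisfies
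$$|\xi_i|\,\|c_i\|\le\eta\,\Big\|\sum_l\xi_lc_l\Big\|\qquad\text{for all real }\xi\text{ and all } i. \tag{3.1}$$

**Definition 3.2:** Let $r_0=(1,0,\dots,0)$ and let $\Phi$ be a positive integer. Then $C_B$ is the union of the sets $L_U(c_0,(c_i)_{i\in I})$ over all of the following choices.

i) Choose a nonempty $J\subseteq\{0,\dots,m\}$ with at most $d-1$ nonzero elements and with $(r_j:j\in J)$ linearly independent. Choose integers $s_j$, $j\in J$, with $|s_j|\le\Phi$ and at least one $s_j=0$. On the span $V$ of these vectors define a norm by $\|\sum u_jr_j\|^2=\sum4^{s_j}u_j^2$, and compute one reduced basis $c_1,\dots,c_{|J|}$ of $V\cap\mathbb Z^d$.

ii) Choose a nonempty $I\subseteq\{1,\dots,|J|\}$. Put $\lambda=\max_{I}\|c_i\|$ and $\bar c_i=\lceil\lambda/\|c_i\|\rceil c_i$ for $i\in I$, so that $\lambda\le\|\bar c_i\|\le2\lambda$.

iii) Choose $c_0=\sum_{I}x_i\bar c_i$ with integers $|x_i|\le2d\eta\kappa+1$. □

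There are $O((m\Phi)^{d-1})$ choices in i), and a bounded number in ii) and iii). Multiplying the norm by a positive number affects neither (3.1) nor the vectors $\bar c_i$.

**Theorem 3.3:** Fix $d\ge1$. There is a constant $t$ such that, given $B$, one can compute in time polynomial in $m$ and $\phi$ a set $C\subseteq\mathbb Z^d$ with $|C|=O((m\phi)^{d-1})$ and
$$C^t(P_b)=\emptyset\quad\text{for every } b\in\mathbb Z^m\text{ such that }P_b\text{ is lattice-free.}$$

**Proof:** We take $C=C_B$, with $\Phi=O(\phi)$ specified below. The size and time bounds are then immediate. Suppose $P_b$ is nonempty and lattice-free. Take $H$ and $P$ from Lemma 3.1, and put $P'=\{z:r_iz\le b_i',\ i\in H\}$. Since $P_b\subseteq P'$, it suffices to empty $P'$.

Let $V$ be the span of the rows in $H$; we use only the members of $C$ that lie in $V$. A basis of $V\cap\mathbb Z^d$ defines a linear map taking $\mathbb Z^d$ onto $\mathbb Z^{\dim V}$. Through this map we regard $P$ as a full-dimensional lattice-free polytope whose integral linear forms are the vectors of $V\cap\mathbb Z^d$. As the vector chosen in advance in Lemma 2.4 we use $r_0$ if $\dim V=d$, and any row in $H$ otherwise. Either way, the lemma yields a set $J$ allowed in Definition 3.2.

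Consider a cap $K$ containing a point $z\in P'$. In the original coordinates, $z\pm u\in P$ whenever $u$ has Euclidean length at most $2^{-\phi-1}/d$, and one of these two points lies in $K$. So every nonzero integral form has width at least $2^{-\phi-1}/d$ on $K$. The rows in $H$ have width $2^{O(\phi)}$, and by Cramer's rule so does $r_0$ when $\dim V=d$. We may therefore fix $\Phi=O(\phi)$, independently of $b$, so that all ratios of these widths are at most $2^\Phi$.

Apply Lemma 2.4 to $K$. Divide each $w_K(r_j)$ by the width of the vector chosen in advance, and round the quotient down to a power $2^{s_j}$. This gives a choice in Definition 3.2 i) whose norm, suitably rescaled, satisfies
$$w_K(c)\le\|c\|\le\kappa\,w_K(c)\qquad\forall c\in V. \tag{3.2}$$

Let $t_0$ be given by Lemma 2.6. We prove by downward induction on $k=d+1,\dots,1$ that
$$C^{(d+1-k)t_0}(P')\ \text{ is disjoint from every }(k,W_k)\text{-flat cap of }P. \tag{3.3}$$
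Since $P$ is $(1,\omega)$-flat by Theorem 2.2, this proves the theorem with $t=dt_0$.

For $k=d+1$ there are no such caps. Let $k\le d$ and let $K$ be $(k,W_k)$-flat, with $g,v,\tau,h$ as in Definition 2.3. We may assume that $K$ meets $P'$. Take the norm in (3.2) and its reduced basis, and put
$$I=\{i:\|c_i\|\le\eta\kappa W_k\}.$$
By (3.1) and (3.2), every integral form of width at most $W_k$ on $K$ is a combination of the $c_i$ with $i\in I$. Hence $|I|\ge k$, the normal $g$ lies in the span of these $c_i$, and $\lambda\le\eta\kappa W_k$.

We next find $c_0$ as in Definition 3.2 iii), and $\beta\in\mathbb R$, with two properties:

a) $c_0z\ge\beta$ on $K$;

b) $c_0$ and the $c_i$, $i\in I$, have width at most $U_k$ on the cap $K^+=\{z\in P:c_0z\ge\beta-1\}$.

If $K=P$, take $c_0=0$ and $\beta=0$. Otherwise scale $g$ and $h$ together so that $h=w_K(g)=2d\lambda$. Write $g=\sum_I\xi_i\bar c_i$. Then (3.1) and (3.2) give $|\xi_i|\le2d\eta\kappa$. Obtain $c_0$ by rounding each $\xi_i$ to a nearest integer, so that $w_K(c_0-g)\le d\lambda=h/2$. By (2.1),
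$$|c_0(z-v)+\tau(z)|\le\tfrac12\max\{h,\tau(z)\}\qquad\forall z\in P.$$
With $\beta=c_0v-\frac32h$, this gives a), and it also gives $\tau\le3h+2$ on $K^+$. The vectors in b) have width at most $\frac32h$ on $K$. By (2.1), their width on $K^+$ is at most $\frac32(3h+2)=9d\lambda+3\le U_k$, which is b).

Apply Lemma 2.5 to $K^+$. Every point of $K^+$ at which all $c_i$, $i\in I$, take integer values lies in a $(k+1,W_{k+1})$-flat cap. By induction, $Q=C^{(d-k)t_0}(P')$ contains no such point. Both hypotheses of Lemma 2.6 thus hold for $Q$, so $C^{t_0}(Q)$ contains no point with $c_0z\ge\beta$. By a) it is disjoint from $K$, and (3.3) follows. □

## 4. Short systems of Chvátal restrictions

To count roundings without counting a repeated subexpression twice, we use the following notion. The functions so obtained are the Gomory functions of Blair and Jeroslow [1982].

**Definition 4.1:** A *program* is a finite sequence of functions $\mathbb Q^n\to\mathbb Q$, each of which is

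i) linear, or

ii) a nonnegative rational combination of earlier functions, or

iii) the minimum of some earlier functions, or

iv) the floor of an earlier function.

The steps of type iv) are its *roundings*. The program *computes* its last function $f$, and *describes* the set $\{x\in\mathbb Z^n:f(x)\ge0\}$. □

A system of Chvátal restrictions gives a program whose only minimum is the last step. Because the normals in Theorem 3.3 do not depend on $b$, that theorem also gives a program.

**Proposition 4.2:** Fix $d\ge1$, and let $B$ be as in Section 3. One can construct in polynomial time a program with $O((m\phi)^{d-1})$ roundings that computes a function $F$ satisfying
$$P_b\cap\mathbb Z^d\ne\emptyset\iff F(b)\ge0,\qquad\forall b\in\mathbb Z^m .$$
One can also write $F$, in polynomial time, as a minimum of Chvátal functions, each given by an expression with $O(1)$ roundings.

**Proof:** Take $C$ and $t$ from Theorem 3.3. Discard from $C$ the zero vector and all vectors outside the cone generated by the rows of $B$. This changes no iterate, since inductively each nonempty iterate has recession cone $\{z:Bz\le0\}$, on which the discarded nonzero vectors are unbounded above.

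Let $\Sigma_0$ be the system $Bz\le b$. For $s\ge1$, let $\Sigma_s$ consist of $Bz\le b$ and the inequalities $cz\le\beta_c^s(b)$, $c\in C$, defined as follows. For each way of writing $c$ as a nonnegative combination of linearly independent left-hand sides of $\Sigma_{s-1}$, form the same combination of the right-hand sides. Let $\beta^s_c$ be the floor of the minimum of these combinations. There are polynomially many combinations, and their multipliers do not depend on $b$.

When $\Sigma_{s-1}$ is consistent, the minimum equals the maximum of $cz$ subject to $\Sigma_{s-1}$. In all cases $\beta_c^{s+1}\le\beta_c^s$. By induction, the solution set of $\Sigma_s$ is therefore $C^s(P_b)$.

The nonnegative dependencies among the left-hand sides of $\Sigma_t$ form a cone whose extreme rays have at most $d+1$ nonzero entries. Choose a rational vector on each ray, and let $F$ be the minimum of the corresponding combinations of right-hand sides. Put $F=0$ if there are no rays. By the Farkas lemma, $F(b)\ge0$ exactly when $C^t(P_b)\ne\emptyset$, i.e., when $P_b$ contains an integral point. The program has $t|C|$ roundings.

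Floors and nonnegative combinations distribute over minima. So $F$ is the minimum of the Chvátal functions obtained by selecting one combination at each occurrence of a minimum. Each selection is a tree of depth at most $t+1$ with at most $d+1$ children per node. It has boundedly many nodes, with polynomially many choices at each, and the last assertion follows. □

We can now establish the main result.

**Theorem 4.3:** Fix $d\ge1$. Let $A\in\mathbb Z^{m\times n}$ have corank $d$ and subdeterminants at most $\Delta$ in absolute value, $\Delta\ge2$, and let $S=\{yA:y\in\mathbb Z_+^m\}$. In time polynomial in the encoding length of $A$ one can construct:

i) Chvátal functions $f_1,\dots,f_p$, each given by an expression with $O(1)$ roundings, such that $S=\{x\in\mathbb Z^n:f_j(x)\ge0,\ 1\le j\le p\}$;

ii) for $d\ge2$, a program describing $S$ with $O((m\log\Delta)^{d-1})$ roundings.

**Proof:** We may take $\Delta$ as small as possible. Cramer's rule gives $d$ independent vectors of the lattice $\{y\in\mathbb Z^m:yA=0\}$ with entries at most $\Delta$ in absolute value. Using the Hermite normal form, compute a basis of this lattice whose members are combinations of these vectors with coefficients in $[0,1]$. Let $B$ have this basis as its columns. Its entries are at most $d\Delta$ in absolute value, so we may take $\phi=O(\log\Delta)$.

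Compute a basis of $\mathcal M(S)$ and an integral preimage of each basis vector under $y\mapsto yA$. Extend this assignment to a linear map $b:\mathbb Q^n\to\mathbb Q^m$. Then $x\in\mathcal M(S)$ if and only if
$$b(x)A=x\quad\text{and}\quad\lfloor b_i(x)\rfloor-b_i(x)\ge0,\ \ 1\le i\le m. \tag{4.1}$$
For such $x$, the integral solutions of $yA=x$ are the vectors $b(x)-Bz$ with $z\in\mathbb Z^d$. Thus $x\in S$ if and only if (4.1) holds and $F(b(x))\ge0$.

Conditions (4.1) are Chvátal restrictions with $m$ roundings in all. Both statements now follow from Proposition 4.2. □

The theorem also provides certificates of optimality. Let $a_1,\dots,a_m$ be the rows of $A$ and let $w\in\mathbb Z^m$. The integral pairs $(x,\alpha)$ for which $yA=x$, $yw\ge\alpha$ has a solution $y\in\mathbb Z_+^m$ form the monoid generated by the $(a_i,w_i)$ and $(0,-1)$. Its corank is again $d$. Hence one polynomial list of short restrictions excludes every unattainable objective value, for every right-hand side.

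When the generators are the integral points of a polytope, there may be exponentially many of them. We treat this case through the grouping into residue classes used by Koana and Kumabe [2026] for bin packing. It requires the following fact.

**Proposition 4.4** (see Liu, Trotter and Ziegler [1993], Bruns, Gubeladze and Trung [1997]): If $T\subseteq\mathbb R^n$ is an integral polytope and $k\ge1$ is an integer, every integral point of $knT$ is a sum of $k$ integral points of $nT$. □

**Theorem 4.5:** Fix $n$. Given inequalities for a rational polytope $X\subseteq\mathbb R^n$, one can construct in polynomial time a system of Chvátal restrictions whose integral solution set is the monoid $S$ generated by $X\cap\mathbb Z^n$. The number of roundings in each restriction is bounded in terms of $n$.

**Proof:** We may assume $X\cap\mathbb Z^n\neq\emptyset$. For each residue class $\rho$ modulo $n\mathbb Z^n$ that meets $X$, let $X_\rho$ be the convex hull of its points in $X$. Inequalities for $X_\rho$ can be computed in polynomial time, since this is true of integer hulls in fixed dimension (Hartmann [1989]).

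Each $X_\rho$ is an integral translate of $n$ times an integral polytope, and $X_\rho\subseteq X$. By Proposition 4.4, $x\in S$ if and only if the system
$$x=\sum_\rho z_\rho,\qquad z_\rho\in k_\rho X_\rho,\qquad k_\rho\ge0$$
has an integral solution. After clearing denominators it takes the form $Bz\le b(x)$, with $b$ linear and integral, in at most $(n+1)n^n$ variables. Apply Proposition 4.2. □

For item sizes $\sigma_i>0$, take $X=\{(x,1):x\ge0,\ \sum\sigma_ix_i\le1\}$. Then $(x,k)\in S$ exactly when the demand $x$ can be cut from $k$ rolls of unit length. Goemans and Rothvoss [2020] solved a single instance with a fixed number of sizes in polynomial time. Theorem 4.5 gives a polynomial list of superadditive restrictions that settles all demands for the given sizes.

## 5. The number of roundings required

We now show that Theorem 4.3 ii) is best possible. To *apply a sequence* $c^1,\dots,c^N\in\mathbb Z^d$ to a polyhedron is to perform the rounds $\{c^1\},\dots,\{c^N\}$ in order. The familiar passage from superadditive functions to cutting planes produces one sequence for all right-hand sides.

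**Lemma 5.1:** Let $A\in\mathbb Z^{m\times n}$ and $B\in\mathbb Z^{m\times d}$ have rows $a_i$ and $r_i$, with $B^{\mathsf T}A=0$. Let $f$ be computed by a program with $N$ roundings. Then there is a sequence $c^1,\dots,c^N$ such that, for every $b\in\mathbb Z^m$, the result of applying it to $P_b$ satisfies
$$\sum_i f(a_i)(b_i-r_iz)\le f(bA). \tag{5.1}$$
In particular, the result is empty if all $f(a_i)\ge0$ and $f(bA)<0$.

**Proof:** We establish (5.1) for each function of the program in turn. For a linear function it is an identity. It is preserved by nonnegative combinations, and by minima because $b_i-r_iz\ge0$.

Suppose $f=\lfloor f'\rfloor$. The left side of (5.1) is then at most $f'(bA)$ on the current polyhedron. It equals $cz$ plus an integer, where $c=-\sum f(a_i)r_i$ is integral and independent of $b$. So (5.1) holds after the round $\{c\}$. □

We next construct many lattice-free polytopes such that no normal makes much progress on more than a few of them. The exponent $d-1$ arises from counting dyadic boxes, as in the bounds on vertices of integer hulls of Cook, Hartmann, Kannan and McDiarmid [1992] and Bárány, Howe and Lovász [1992].

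**Proposition 5.2:** Fix $d\ge2$. There is a constant $\gamma$ such that, whenever $m\ge4d$ and $\Delta\ge m^\gamma$, there are a matrix $B\in\mathbb Z^{m\times d}$ and a set $\mathcal B\subseteq\mathbb Z^m$ with these properties:

i) the first $d$ rows of $B$ form the identity, and the set of rows is closed under negation;

ii) the subdeterminants of $B$ and the entries of each $b\in\mathcal B$ are at most $\Delta$ in absolute value;

iii) every $P_b$, $b\in\mathcal B$, is lattice-free, and any sequence that empties all of them has length $\Omega((m\log\Delta)^{d-1})$.

**Proof:** Put $M=\lfloor(m-2d)/(2d-2)\rfloor\ge1$ and $T=\lfloor(\log_2\Delta)/(4d^2)\rfloor$. Let $N_0=(MT)^{d-1}$, and let $R$ be the power of two with $16N_0\le R<32N_0$. By taking $\gamma$ large we may assume that $T\ge3$ and that $R^{d+2}2^{-T}$ is as small as we please. In particular $R\le2^T$.

Let $q$ be a prime between $2^{3(d-1)T}$ and twice that number. For $i<d$ and $1\le k\le M$, choose $p_{ik}\in\{0,\dots,q-1\}$ independently and uniformly, and put $\alpha_{ik}=p_{ik}/q$. The rows of $B$ are the unit vectors $e_1,\dots,e_d$, their negatives and the vectors $\pm(qe_i-p_{ik}e_d)$, with $e_1$ repeated to make $m$ rows. The subdeterminants are at most $d!\,q^d\le2^{4d^2T}\le\Delta$.

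An *index* is a pair $\nu=(k,s)$ with $k\in\{1,\dots,M\}^{d-1}$ and $s\in\{T+1,\dots,2T\}^{d-1}$. There are $N_0$ indices. Write $|s|=\sum s_i$, and define
$$E_\nu=\{z:\ |z_i-\alpha_{ik_i}z_d|\le2^{-s_i}\ \ (i<d),\ \ |z_d|\le2^{|s|}\},$$
$$|c|_\nu=\max_{z\in E_\nu}cz=\sum_{i<d}2^{-s_i}|c_i|+2^{|s|}\Big|c_d+\sum_{i<d}c_i\alpha_{ik_i}\Big| .$$
Since $\frac14E_\nu$ has volume less than one, some translate $z^0+\frac14E_\nu$ with $z^0\in[0,1]^d$ is lattice-free. Let $b^\nu$ be the least integral vector with $P_{b^\nu}\supseteq z^0+\frac18E_\nu$. Its entries are at most $2^{5(d-1)T+3}\le\Delta$ in absolute value. As $q2^{-s_i}\ge8$ and $2^{|s|}\ge8$, we have $P_{b^\nu}\subseteq z^0+\frac14E_\nu$. Let $\mathcal B$ consist of the $b^\nu$.

Rounding lowers a right-hand side by less than one. So if a polyhedron contains $z^0+\theta E_\nu$, where $c\neq0$ and $\theta\ge1/|c|_\nu$, then after the round $\{c\}$ it still contains $z^0+(\theta-1/|c|_\nu)E_\nu$. A sequence of nonzero vectors $c^1,\dots,c^N$ that empties $P_{b^\nu}$ must therefore have $\sum_l1/|c^l|_\nu>\frac18$. We may assume $N\le N_0$, and then
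$$\sum_{l:\ |c^l|_\nu\le R}\frac1{|c^l|_\nu}\ \ge\ \frac1{16}\qquad\text{for every }\nu. \tag{5.2}$$

For a constant $0<\varepsilon\le\frac12$, call $\nu=(k,s)$ *good* if every nonzero $c\in\mathbb Z^d$ with $|c|_\nu\le R$ satisfies:

a) $|c_i|\ge\varepsilon2^{s_i-dj}$ for all $i<d$ and all integers $j\ge0$ with $|c|_\nu\le2^j\le R$;

b) $|c|_{\nu'}>R$ for every index $\nu'=(k',s')$ with $k'\ne k$.

We show that each index is good with probability at least $\frac12$. If $c\ne0$ and $|c|_\nu\le R$, then $c'=(c_1,\dots,c_{d-1})$ is nonzero, because $2^{|s|}>R$. Its entries are at most $R2^{2T}<q$ in absolute value. For a fixed such $c'$, the sum $\sum c_ip_{ik_i}$ is uniform modulo $q$. Hence, for $\delta\ge1/q$, the number $\sum c_i\alpha_{ik_i}$ lies within $\delta$ of an integer with probability at most $3\delta$.

For given $i$ and $j$, the number of vectors $c'$ that could violate a) is at most
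$$3^{d-2}\,2^{(d-2)j+|s|}\,(2\varepsilon2^{-dj}+2^{-T}).$$
Each extends to a vector $c$ with $|c|_\nu\le2^j$ with probability at most $3\cdot2^{j-|s|}$. Summing over $i$ and $j$, we find that a) fails with probability $O(\varepsilon+R^{d-1}2^{-T})$.

If a) holds, any vector violating b) has all entries of $c'$ nonzero. For such $c'$ and $k'\ne k$, the sums $\sum c_ip_{ik_i}$ and $\sum c_ip_{ik_i'}$ are independent and uniform modulo $q$. So the probability that a) holds and b) fails is at most
$$M^{d-1}\cdot(3R)^{d-1}2^{|s|}\cdot3R2^{-|s|}\cdot3R2^{-T}=O(R^{d+2}2^{-T}).$$
For small $\varepsilon$ and large $\gamma$, the two probabilities sum to at most $\frac12$. We may thus fix the $p_{ik}$ so that at least $N_0/2$ indices are good.

Now fix $c\ne0$ and consider the good indices with $|c|_\nu\le R$. By b), they all have the same $k$. Group them by the least $j\ge0$ with $|c|_\nu\le2^j$. In group $j$ we have $\varepsilon2^{-dj}\le2^{-s_i}|c_i|\le2^j$, which leaves $O(j+1)$ values for each $s_i$. We also have $|c|_\nu\ge\varepsilon2^j$, by minimality if $j\ge1$ and by a) if $j=0$. Hence
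$$\sum_{\nu\text{ good},\ |c|_\nu\le R}\frac1{|c|_\nu}=O\Big(\sum_{j\ge0}(j+1)^{d-1}2^{-j}\Big)=O(1).$$
Summing (5.2) over the good indices gives $N_0/32\le O(N)$. Since $N_0=\Omega((m\log\Delta)^{d-1})$, this proves iii). □

Listing $C$ in succession $t$ times gives a sequence at least as strong as $t$ rounds with $C$. So the order of $|C|$ in Theorem 3.3 is also best possible in this range. For monoids we obtain the following.

**Theorem 5.3:** Fix $d\ge2$, and let $m\ge4d$ and $\Delta\ge m^\gamma$. There is an integral matrix $A$ with $m$ rows, corank $d$ and subdeterminants at most $\Delta$ in absolute value, such that every program describing $\{yA:y\in\mathbb Z^m_+\}$ has $\Omega((m\log\Delta)^{d-1})$ roundings. In particular, every system of Chvátal restrictions for this monoid has that many distinct rounded subexpressions.

**Proof:** Write the matrix of Proposition 5.2 as $B=\binom{I_d}{B'}$, and put $A=\binom{-B'^{\mathsf T}}{I_{m-d}}$. Then $A$ has corank $d$ and subdeterminants at most $\Delta$, and the columns of $B$ are a basis of $\{y\in\mathbb Z^m:yA=0\}$. So, for integral $b$, the vector $bA$ lies in the monoid if and only if $P_b$ contains an integral point.

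A program describing the monoid therefore computes a function $f$ with $f(a_i)\ge0$ for all $i$ and $f(bA)<0$ for all $b\in\mathcal B$. Apply Lemma 5.1 and Proposition 5.2 iii). □

For a monoid generated by $m\ge3$ positive integers, Theorem 4.3 gives the exponent $m-2$. The exponent must grow linearly even in this case.

**Corollary 5.4:** Fix $m\ge8$. For all large $\Delta$, some monoid generated by $m$ integers in $\{1,\dots,\Delta\}$ requires $\Omega((\log\Delta)^{\lfloor m/4\rfloor-1})$ roundings in any program describing it. Here the constant depends on $m$.

**Proof:** Take $A$, $B$ and $\mathcal B$ as above, for $d=\lfloor m/4\rfloor$ and the bound $\Delta_0=\lfloor\Delta^{1/(3m)}\rfloor$, and put $n=m-d$. Let $\mu_i\ge1$ be the number of rows of $B$ equal to $-r_i$. Then $\sum\mu_ir_i=0$, so there is an integral linear form $\mu$ on $\mathbb Z^n$ with $\mu(a_i)=\mu_i$. Put $G=\Delta_0^3$ and
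$$\pi(x)=G^{n+1}\mu(x)+\sum_{j=1}^nG^{j-1}x_j .$$
For large $\Delta$ we have $\frac12G^{n+1}\le\pi(a_i)\le2mG^{n+1}\le\Delta$. We take the $\pi(a_i)$ as generators.

Suppose $\pi(bA)=\pi(yA)$ with $b\in\mathcal B$ and $y\in\mathbb Z^m_+$. Then $\sum y_i\le4m^2\Delta_0$, so the entries of $(b-y)A$ are less than $G$ in absolute value. Successive reduction modulo $G$ gives $bA=yA$, which is impossible.

Thus, if $f$ is computed by a program describing the new monoid, $f\circ\pi$ is nonnegative at each $a_i$ and negative at each $bA$. The proof of Theorem 5.3 applies to $f\circ\pi$. □

Finally, the polynomial bounds depend on stating the duality through restrictions, as Ryan and Trotter do. Blair and Jeroslow also showed that the optimal value of an integer program is itself a Gomory function of the right-hand side. A classical example (Schrijver [1986], Section 23.3) shows that this form of duality can require exponential size already in corank two.

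**Proposition 5.5:** For an integer $k\ge1$, let $A$ have rows $(1,1)$, $(-2k,2k)$, $(1,0)$, $(0,1)$. Any program computing a function that agrees with $\max\{y_1:yA=x,\ y\in\mathbb Z_+^4\}$ for all feasible $x$ has at least $k$ roundings.

**Proof:** Let $B$ have rows $(-1,0)$, $(0,-1)$, $(1,-2k)$, $(1,2k)$, and let $b=(0,0,0,2k)$. Then $P_b$ is the triangle with vertices $(0,0)$, $(0,1)$, $(k,\frac12)$. The computed function has $f(a_1)\ge1$, all $f(a_i)\ge0$, and $f(bA)=0$. So (5.1) implies $z_1\le0$.

A single cut applied to a polyhedron containing $(0,0)$, $(0,1)$ and $(j,\frac12)$, with $j\ge1$, retains the first two points and $(j-1,\frac12)$. Hence the sequence of Lemma 5.1 has length at least $k$. □
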